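\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Pool}{Pool}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Sample Compression for Voting Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosting can summarize a training set by a few examples, from which a consistent voting classifier is rebuilt. We ask how short such a summary can be. For a base class of VC-dimension $d$ and margin $\gamma$, da Cunha, Larsen and Ritzert keep about $d\ln(n)/\gamma^4$ of the $n$ examples. We give a scheme of total size $O(d/\gamma^2+d^2\ln^2(ed/\gamma)/\gamma)$, with no dependence on $n$. For $d$ between a constant multiple of $\ln(1/\gamma)$ and $1/(\gamma\ln^2(1/\gamma))$, this determines the optimal size to be $\Theta(d/\gamma^2)$.

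We then treat base classes individually. For \emph{every} fixed VC class, we show that the optimal size equals the $\gamma$-VC dimension, up to factors polylogarithmic in $1/\gamma$. This proves a margin version of the sample compression conjecture up to such factors. The same holds for regression with the convex hull of any VC class.

Our schemes start from the pool construction of Cai et al. The new ingredient is a pair of methods that shrink the relative entropy to a good vote geometrically, where multiplicative weights shrinks it additively.
\end{abstract}

\section{Introduction}
Boosting builds an accurate classifier out of many inaccurate ones. Let $\cH\subseteq\{-1,1\}^{\cX}$ be a base class of VC-dimension $d\ge1$. Throughout, $\cH$ is closed under negation, which can be arranged at the cost of a constant factor in $d$. A \emph{vote} is a finite convex combination $f\in\conv(\cH)$, and $\sign(f)$ is a \emph{voting classifier}. AdaBoost~\cite{FS} and most of its descendants return classifiers of this form.

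\paragraph{Weak-to-Strong Learning.}
A finite set $S\subseteq\cX\times\{-1,1\}$ is \emph{$\gamma$-realizable} if some vote $f$ has margin $yf(x)\ge\gamma$ on all $(x,y)\in S$. By the minimax theorem, this says exactly that under every distribution on $S$, some $h\in\cH$ has error at most $1/2-\gamma/2$. It is thus the assumption under which boosting works. In the worst case over $\cH$, the sample complexity of learning from such data is proportional to $d/\gamma^2$~\cite{LR}.

One explanation for the success of boosting is that it compresses. A \emph{compression scheme} encodes $S$ by an unordered subset of $S$ and a string of bits. From these alone, a decoder must produce a classifier that is correct on all of $S$. The \emph{size} of the scheme is the worst-case number of retained examples plus bits. Let $k(\cH,\gamma)$ be the smallest size of a scheme for all $\gamma$-realizable samples.

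Da Cunha, Larsen and Ritzert~\cite{CLR} designed a boosting algorithm around this idea. Their randomized scheme has failure probability $\delta$ and retains
\begin{equation}\label{eq:old}
O\bigl((d+\ln(1/\gamma))\ln(n/\delta)/\gamma^4\bigr)
\end{equation}
of the $n$ examples. This is far above $d/\gamma^2$, and it grows with $n$. Can a training set be compressed down to the number of examples needed to learn from it?

\paragraph{Contribution I: The Optimal Size in the Worst Case.}
Our first result answers this question when the weak learner's advantage is small. The scheme is outlined in Algorithm~1.

\begin{theorem}\label{thm:worst}
Let $0<\gamma\le1$ and $L=\ln(ed/\gamma)$. The $\gamma$-realizable samples have a compression scheme of size
\[
O\left(\frac{d}{\gamma^2}+\frac{d^2L^2}{\gamma}\right)
\]
whose decoder outputs a vote with margin at least $\gamma/2$ on the sample.

Conversely, there is a universal constant $C$ such that, for $\gamma\le1/4$ and $d\ge C\ln(1/\gamma)$, some class of VC-dimension at most $d$ has $k(\cH,\gamma)=\Omega(d/\gamma^2)$.
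\end{theorem}

For $C\ln(1/\gamma)\le d\le 1/(\gamma\ln^2(1/\gamma))$, the optimal size is therefore $\Theta(d/\gamma^2)$, with no logarithmic factors. The lower bound allows arbitrary decoders, so in this range nothing is lost in the worst case by insisting on a voting classifier.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.93\linewidth}{
\textbf{Algorithm 1: Encoding by Entropy Reduction}\\
\textbf{Input:} a $\gamma$-realizable sample $S$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Retain a set $W_0\subseteq S$ that names a finite pool of voters (Lemma~\ref{lem:pool}). Let $\pi$ be uniform on the pool.
\item For $\ell=\ell_0,\ell_0/2,\dots,\ell_*$, where $\ell_0=O(L)$ and $\ell_*$ is a constant: retain a multiset of examples, use it to cluster the pool, and update $\pi$ inside each cluster (Lemma~\ref{lem:local}).
\item Set $W=\emptyset$. Let $\pi_W$ denote the vote closest to $\pi$ in relative entropy that has margin $5\gamma/8$ on $W$. While $\pi_W$ has margin below $\gamma/2$ on some example, add that example to $W$ (Lemma~\ref{lem:finish}).
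\end{enumerate}
\textbf{Decoder:} repeat these computations on the retained examples and return $\pi_W$.
}}
\end{figure}

\subsection{Sample Compression Schemes}
Littlestone and Warmuth~\cite{LW} showed that compression implies learning. The \emph{sample compression conjecture}~\cite{FW} asserts a sharp converse: samples labeled by a class of VC-dimension $d$ can be compressed to size $O(d)$. The first bound in terms of $d$ alone was exponential~\cite{MY}. Cai et al.~\cite{Cai} recently obtained $O(d^2\ln^2d)$, and several authors have since reduced this to $O(d^2)$; see the account in~\cite{HS}.

In boosting, the role of the VC-dimension is played by the \emph{$\gamma$-VC dimension} of Alon, Gonen, Hazan and Moran~\cite{AGHM}; see also~\cite{CLZ}. A set of points is \emph{$\gamma$-shattered} if all its labelings are $\gamma$-realizable, and $d_\gamma$ is the largest size of such a set. Equivalently, $d_\gamma$ is the fat-shattering dimension of $\conv(\cH)$ at scale $\gamma$. One has $d\le d_\gamma=O(d/\gamma^2)$, but for a given class $d_\gamma$ can be polynomially smaller than $1/\gamma^2$. The margin version of the conjecture asks whether $k(\cH,\gamma)$ is of order $d_\gamma$.

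\paragraph{Contribution II: The Optimal Size for Every Base Class.}
We prove this for every base class, up to logarithmic factors.

\begin{theorem}\label{thm:each}
There is a universal constant $c>0$ such that the following holds. With $L=\ln(ed/\gamma)$ and $\beta=c\gamma/L^2$, the $\gamma$-realizable samples have a compression scheme of size
\[
O\left(d_\beta L^3+\frac{d^2L^2}{\gamma}\right)
\]
whose decoder outputs a vote with margin at least $\gamma/2$ on the sample. Consequently, every VC class $\cH$ has a constant $C_\cH$ such that, for all $0<\gamma\le1$,
\[
d_\gamma/7\ \le\ k(\cH,\gamma)\ \le\ C_\cH\, d_\gamma\ln^8(e/\gamma).
\]
\end{theorem}

For example, halfspaces in $\R^m$ have $d_\gamma=\Theta_m(\gamma^{-2m/(m+1)})$~\cite{AGHM}, so this is their optimal compression size up to logarithms. Decision stumps in $\R^m$ have $d_\gamma=O(m/\gamma)$~\cite{AGHM}, which gives size $\widetilde O(m/\gamma)$. For fixed $m$, both are polynomially below $1/\gamma^2$, the number of updates in the usual analysis of multiplicative weights.

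The same proofs apply to regression.

\begin{corollary}\label{cor:reg}
Consider samples $\{(x_i,f(x_i))\}$ with $f\in\conv(\cH)$, where the decoder must recover each label to within $\eps\le1/2$. The first size bounds of Theorems~\ref{thm:worst} and~\ref{thm:each} hold with $\eps$ in place of $\gamma$. For every VC class $\cH$, the optimal size lies between $d_{2\eps}/7$ and $C_\cH\,d_{2\eps}\ln^8(e/\eps)$.
\end{corollary}

Our results have limits. They do not settle the original conjecture, which is the case $\gamma=1$, where the term $d^2L^2/\gamma$ dominates. They concern size only: we claim neither a better error bound for boosting nor the stability studied in~\cite{BHMZ,CLR}. Finally, our decoder knows $\cH$ and need not be efficient, whereas that of~\cite{CLR} only calls the weak learner.

\subsection{Main Ideas}
The bound in Eq.~\eqref{eq:old} is the number of voters times the number of examples that describe one voter. To avoid this product, we describe many voters at once. Following Cai et al.~\cite{Cai}, a set $W_0$ of examples names one hypothesis for each labeling of $W_0$. An adaptation of their argument shows that such a pool can preserve most of the margin. It remains to describe the weights.

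We measure progress by the relative entropy $K$ between some vote of large margin and a prior known to the decoder. Initially $K=O(dL)$. Multiplicative weights, which Cai et al.\ use at this point, lowers $K$ by about $\gamma^2$ per example. That would cost $dL/\gamma^2$ examples, which is too much for both of our theorems. We instead halve $K$ repeatedly.

The large-margin vote closest to the prior is an exponential reweighting of the prior. Each voter is weighted by its correlation with the labels under a dual distribution $p$ on the sample. Sending an approximation of $p$ therefore brings the decoder close to this vote. We do so in two ways.

For Theorem~\ref{thm:worst}, approximating all correlations once would already use up the budget of $d/\gamma^2$ examples. We approximate only the \emph{differences} between correlations of nearby voters, which have small variance. The decoder clusters the pool, reweights within each cluster, and gives all clusters equal mass. Ignoring the true cluster masses costs only $O(d\ln(K/d))$ in relative entropy. The leading cost of a step thus \emph{decreases} with $K$, and the costs form a convergent series.

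For Theorem~\ref{thm:each}, random sampling from $p$ is too wasteful. We show that a linear program with a random objective halves the support of $p$, with little change to the correlations, until about $d_\beta$ examples remain.

\subsection{Other Related Work}
Compression by boosting goes back to Freund~\cite{Freund}. The error of weak-to-strong learning was determined in~\cite{LR}, and that of AdaBoost in~\cite{Hog}. Hanneke, Kontorovich and Sadigurschi~\cite{HKS} gave schemes of size independent of $n$ for real-valued classes. Their bound involves the product of the primal and dual fat-shattering dimensions, and the latter can be exponential in $d$. The $\gamma$-realizable samples form a partial concept class, and general partial classes of finite VC-dimension have no bounded schemes at all~\cite{AHHM}.

Several of our tools have a history. Lemma~\ref{lem:quarter} is the argument of Cai et al., started from a distribution and run with a smaller error budget. The inequality in Lemma~\ref{lem:proj} is Csisz\'ar's~\cite{Csiszar}. Lemma~\ref{lem:finish} is the analysis of totally corrective boosting~\cite{WLR}, with examples and hypotheses exchanged. Repeated halving is the standard route from discrepancy to small approximations~\cite{MWW}, and the link between $d_\gamma$ and discrepancy is from~\cite{AGHM}. Eldan and Singh~\cite{ES} used random objectives to find partial colorings. Random base classes like that of Lemma~\ref{lem:random} are standard in boosting lower bounds~\cite{LR}.

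\subsection{Preliminaries}
We treat classification and regression together. A \emph{requirement} is a triple $z=(x,y,t)\in\cX\times\{-1,1\}\times[-1,1]$, which asks that $yf(x)\ge t$. We identify votes with finitely supported distributions $q$ on $\cH$ and write
\[
h(z)=yh(x)-t,\qquad q(z)=\E_{h\sim q}[h(z)].
\]
For nonnegative weights $\lambda$ on a finite set $S$ of requirements, put $|\lambda|=\sum_z\lambda_z$ and $h(\lambda)=\sum_z\lambda_zh(z)$, and define $q(\lambda)$ likewise. A vote has \emph{deficit $\theta$} on $S$ if $q(z)\ge-\theta$ for all $z\in S$. We call $S$ \emph{satisfiable} if some vote has deficit $0$. All our upper bounds follow from one statement.

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ such that the following holds. Let $0<\eps\le1$, $L=\ln(ed/\eps)$ and $\beta=c\eps/L^2$. Every satisfiable $S$ can be encoded by a subset of $S$ and a bit string, of total size
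\[
O\left(\frac{d^2L^2}{\eps}+\min\left\{\frac{d}{\eps^2},\ d_\beta L^3\right\}\right),
\]
from which a fixed decoder computes a vote of deficit $\eps$ on $S$.
\end{theorem}

For classification, turn $(x,y)$ into the requirement $(x,y,\gamma)$ and take $\eps=\gamma/2$. For regression, turn $(x,t)$ into the two requirements $(x,1,t)$ and $(x,-1,-t)$, at a cost of two extra bits per retained example.

We assume that $S$ is nonempty. We fix a well-ordering $\prec$ of $\cH$, and a linear order on all requirements so that bits can refer to retained elements. Entropies use natural logarithms. The Sauer--Shelah lemma bounds the number of labelings of $m$ points by $(m+1)^d$, and by $(em/d)^d$ if $m\ge d$. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
|q(z)-q'(z)|\le\sqrt{2\KL(q\|q')}.
\end{equation}
We use two further known results.

\begin{theorem}[Li, Long and Srinivasan~\cite{LLS}]\label{thm:lls}
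There is a universal constant $C$ such that the following holds. Let $\mathcal A$ be a set family of VC-dimension at most $v\ge1$, let $p$ be a distribution, and let $0<\alpha,\rho\le1/2$. If $m\ge Cv\ln(1/\rho)/(\alpha^2\rho)$, then with probability at least $3/4$, the empirical distribution $\hat p$ of $m$ independent draws from $p$ satisfies
\[
|p(A)-\hat p(A)|\le\alpha\bigl(\rho+p(A)+\hat p(A)\bigr)\qquad\text{for all }A\in\mathcal A.
\]
\end{theorem}

\begin{theorem}[Haussler~\cite{Haussler}]\label{thm:pack}
Under any distribution, a subset of $\cH$ whose members pairwise disagree with probability more than $\rho$ has size at most $e(d+1)(2e/\rho)^d$.
\end{theorem}

We apply Theorem~\ref{thm:lls} only to sets of requirements defined by a fixed Boolean function of $yh(x)$ and $yh'(x)$, for $h,h'\in\cH$. These families have VC-dimension $O(d)$.

\section{Compression via Entropy Reduction}
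In this section, encoder and decoder share a finite pool $\cP\subseteq\cH$. A \emph{prior} is a distribution $\pi$ on $\cP$ with full support. We call $\pi$ \emph{$(K,\theta)$-good} if some distribution $q$ on $\cP$ has deficit $\theta$ on $S$ and $\KL(q\|\pi)\le K$.

\begin{lemma}\label{lem:proj}
Let $\pi$ be $(K,\theta)$-good, let $\eta>0$, and put $\theta'=\theta+\eta$. For $W\subseteq S$, let $\pi_W$ minimize $\KL(\cdot\|\pi)$ among distributions of deficit $\theta'$ on $W$, and let $\phi(W)\le K$ be the minimum. Then
\begin{equation}\label{eq:dual}
\phi(W)=\max_{\lambda\in\R_{\ge0}^W}\Bigl(-\theta'|\lambda|-\ln\E_{h\sim\pi}e^{h(\lambda)}\Bigr).
\end{equation}
A maximizer satisfies $\pi_W(h)\propto\pi(h)e^{h(\lambda)}$ and $|\lambda|\le K/\eta$. Every $q$ of deficit $\theta'$ on $W$ satisfies
\begin{equation}\label{eq:pyth}
\KL(q\|\pi_W)\le\KL(q\|\pi)-\phi(W).
\end{equation}
\end{lemma}
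\begin{proof}
The problem is convex and strictly feasible, so strong duality holds and the dual optimum is attained. The Lagrangian is $\KL(q\|\pi)-q(\lambda)-\theta'|\lambda|$. It is uniquely minimized by $q\propto\pi e^{h(\lambda)}$. This gives Eq.~\eqref{eq:dual} and the form of $\pi_W$. Hence, for every $q$,
\[
\KL(q\|\pi_W)=\KL(q\|\pi)-\phi(W)-\bigl(q(\lambda)+\theta'|\lambda|\bigr),
\]
which implies Eq.~\eqref{eq:pyth}. If $q$ witnesses that $\pi$ is $(K,\theta)$-good, the same identity gives $0\le K-\eta|\lambda|$.
\end{proof}

In particular, $\pi_W$ is again a prior, and the decoder can compute it from $\pi$, $\theta'$ and the unordered set $W$.

\begin{lemma}\label{lem:finish}
Let $\pi$ be $(K,\eps/2)$-good and take $\theta'=3\eps/4$. There is $W\subseteq S$ with $|W|\le32K/\eps^2$ such that $\pi_W$ has deficit $\eps$ on $S$.
\end{lemma}
\begin{proof}
Start with $W=\emptyset$. While some $z\in S$ has $\pi_W(z)<-\eps$, replace $W$ by $W'=W\cup\{z\}$. Since $\pi_{W'}(z)\ge-3\eps/4$, Eqs.~\eqref{eq:pyth} and~\eqref{eq:pinsker} give
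\[
\phi(W')-\phi(W)\ge\KL(\pi_{W'}\|\pi_W)\ge\eps^2/32.
\]
The claim follows from $0\le\phi\le K$.
\end{proof}

\subsection{Halving by Local Estimates}
The next lemma brings $K$ down to $O(d)$ at a total cost comparable to that of a single application of Lemma~\ref{lem:finish} with $K=O(d)$.

\begin{lemma}\label{lem:local}
There is a universal power of two $\ell_*\ge8$ such that the following holds. Let $\ell\ge\ell_*$ and let $\pi$ be $(\ell d,\theta)$-good. There are an integer $0\le\widetilde\Lambda\le d\ell^2/\eps+1$ and a multiset of
\[
m_\ell=O\left(d\ln\ell\cdot\Bigl(\frac{1}{\eps^2\ell^2}+\ell^6\Bigr)\right)
\]
elements of $S$, from which the decoder computes an $(\ell d/2,\ \theta+\eps/\ell)$-good prior. The number $m_\ell$ depends only on $d,\eps,\ell$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:proj} with $\eta=\eps/\ell$ and $W=S$. The vote $q=\pi_S$ has deficit $\theta+\eps/\ell$, and
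\[
q(h)\propto\pi(h)e^{\Lambda h(p)}
\]
for some distribution $p$ on $S$ and some $0\le\Lambda\le d\ell^2/\eps$. Put
\[
\rho=\ell^{-6},\qquad \alpha=\min\{1/2,\ \eps\ell^4/40\},\qquad \widetilde\Lambda=\lceil\Lambda\rceil.
\]
Let $\hat p$ be an empirical distribution given by Theorem~\ref{thm:lls} for the sets
\[
A_{h,h'}=\{(x,y,t)\in S:\ yh(x)=1,\ yh'(x)=-1\}.
\]
It uses $O(d\ln\ell/(\alpha^2\rho))$ draws, which is the stated bound on $m_\ell$.

\emph{The new prior.} The decoder scans $\cP$ in the order $\prec$ and greedily selects a maximal set of centers with pairwise $\hat p$-disagreement above $\rho$. It assigns each voter to the first center within disagreement $\rho$. This produces $N$ clusters, and $\ln N=O(d\ln\ell)$ by Theorem~\ref{thm:pack}. The new prior $\pi'$ gives mass $1/N$ to each cluster $V$, and inside $V$ it is
\[
\pi'(h\mid V)\propto\pi(h)e^{\widetilde\Lambda h(\hat p)}.
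\]

\emph{Accuracy inside a cluster.} Let $h,h'$ lie in one cluster, and let $A$ be $A_{h,h'}$ or $A_{h',h}$. Then $\hat p(A)\le2\rho$. The deviation $\Delta=|p(A)-\hat p(A)|$ therefore satisfies $\Delta\le\alpha(5\rho+\Delta)$, so $\Delta\le10\alpha\rho$. Now
\[
h(p)-h'(p)=2p(A_{h,h'})-2p(A_{h',h}),
\]
and the same identity holds for $\hat p$. Replacing $p$ by $\hat p$ thus changes this difference by at most $40\alpha\rho\le\eps/\ell^2$. Also $|h(\hat p)-h'(\hat p)|\le2$ and $|\widetilde\Lambda-\Lambda|\le1$. Hence
\[
u(h)=\Lambda h(p)-\widetilde\Lambda h(\hat p)
\]
varies by at most $\Lambda\eps/\ell^2+2\le d+2$ on each cluster.

\emph{Relative entropy.} For $h$ in a cluster $V$,
\[
\frac{q(h)}{\pi'(h)}\le N\,\frac{q(h\mid V)}{\pi'(h\mid V)}
=\frac{Ne^{u(h)}}{\E_{h'\sim\pi'(\cdot\mid V)}e^{u(h')}}\le Ne^{d+2}.
\]
So $\KL(q\|\pi')=O(d\ln\ell)$, which is at most $\ell d/2$ if $\ell_*$ is large enough.
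\end{proof}

\subsection{Halving by Sparsification}
We next show that the $\beta$-VC dimension controls how many requirements are needed to imitate a distribution.

\begin{lemma}\label{lem:sparse}
Let $0<\beta\le1/200$. For every distribution $p$ on $S$, there is a distribution $p'$ on $S$, with support of size $O(\min\{d_\beta\ln(1/\beta),\,d/\beta^2\})$, such that
\[
h(p')\le h(p)+O(\beta\ln(1/\beta))\qquad\text{for all }h\in\cH.
\]
\end{lemma}
\begin{proof}
Write $D=d_\beta\ge d$.

\emph{A covering bound.} Fix $s\ge D$ requirements $(x_i,y_i,t_i)$ and let
\[
Q=\{(y_if(x_i))_{i\le s}:f\in\conv(\cH)\}\subseteq[-1,1]^s.
\]
This set is convex and symmetric. Round each $u\in Q$ to a nearest vector $2\beta n$ with $n\in\mathbb Z^s$. We claim that the number of resulting vectors is at most
\begin{equation}\label{eq:cover}
2^s\bigl(es/(\beta D)\bigr)^D.
\end{equation}
Fix one of the $2^s$ parity patterns of $n$. Consider the pairs $(i,\tau)$, where $\tau$ is an integer of parity opposite to that of $n_i$ and $|\tau|\le1/(2\beta)$. There are at most $s/\beta$ pairs, and $n$ is determined by the set $\{(i,\tau):n_i>\tau\}$.

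Suppose these sets shatter some pairs. The pairs have distinct first coordinates, so write them as $(i,\tau_i)$ for $i\in I$. For each $\sigma\in\{-1,1\}^I$ there is then $u^\sigma\in Q$ with $\sigma_i(u_i^\sigma-2\beta\tau_i)\ge\beta$ on $I$. The vector $(u^\sigma-u^{-\sigma})/2$ lies in $Q$ and has signs $\sigma$ and magnitudes at least $\beta$ on $I$. So the points $x_i$ with $i\in I$ are distinct and $\beta$-shattered, and $|I|\le D$. The Sauer--Shelah lemma gives Eq.~\eqref{eq:cover}.

\emph{One halving step.} Put $\xi=200\beta\le1$. Suppose $p$ has support $Z$ of size $m\ge CD\ln(1/\beta)$, for a large constant $C$. Draw $g$ uniformly from $[0,1]^Z$. Let $p'$ minimize $\langle g,p'\rangle$ over distributions on $Z$, subject to
\[
h(p')\le h(p)+\xi\qquad\text{for all }h\in\cH.
\]
This linear program is feasible and has finitely many distinct constraints. Let $\Lambda\ge0$ be the sum of their optimal multipliers, and let the vote $q$ be the normalized multipliers (arbitrary if $\Lambda=0$). The optimality conditions give a real number $w$ with
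\[
g_z+\Lambda q(z)\ge w\quad(z\in Z),\qquad \Lambda q(p')=\Lambda q(p)+\Lambda\xi,
\]
and with equality in the first condition on the support of $p'$. Averaging that condition under $p'$ and under $p$ gives
\[
\langle g,p'\rangle+\Lambda q(p)+\Lambda\xi=w\le\langle g,p\rangle+\Lambda q(p).
\]
Thus $b=\Lambda\xi$ lies in $[0,1]$. Since $|q(z)|\le2$, the number $a=w\xi$ lies in $[-3,3]$.

Let $s=\lceil m/2\rceil$, and suppose the support of $p'$ contains a given $s$-element set. On that set, $\xi g_z=a-bq(z)$. In vector form,
\[
\xi g=a\mathbf 1+bt+u\qquad\text{for some }u\in Q,
\]
because $-bQ\subseteq Q$. Round $a$, $b$ and the coordinates of $u$ to multiples of $2\beta$. There are at most $15/\beta^2$ outcomes for $(a,b)$, and each coordinate on the right moves by at most $3\beta$. So on this set, $g$ lies in one of at most $15\beta^{-2}2^s(es/(\beta D))^D$ fixed cubes of side $6\beta/\xi\le1/32$.

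A union bound over the $s$-element sets shows that $p'$ has support of size at least $s$ with probability at most
\[
2^m\cdot15\beta^{-2}\Bigl(\frac{em}{\beta D}\Bigr)^D16^{-m/2}
=15\beta^{-2}\Bigl(\frac{em}{\beta D}\Bigr)^D2^{-m}.
\]
This is below $1$ for large $C$. Hence some $p'$ has support of size less than $m/2$.

\emph{Iteration.} First replace $p$ by an empirical distribution of $O(d/\beta^2)$ draws that changes every $h(p)$ by at most $\beta$. One exists by Theorem~\ref{thm:lls} with $\rho=1/2$, together with Chebyshev's inequality for the mean of $t$. Then apply the halving step for as long as possible. Since $D\ge d$, there are $O(\ln(1/\beta))$ steps, and each raises $h(p)$ by at most $\xi$.
\end{proof}

\begin{lemma}\label{lem:halve}
There is a universal constant $c_0>0$ such that the following holds. Let $\pi$ be $(K,\theta)$-good, and let $0<\beta\le1/200$ satisfy $\beta\ln(1/\beta)\le c_0\eta$. Then some $W\subseteq S$ of size $O(\min\{d_\beta\ln(1/\beta),\,d/\beta^2\})$ makes the prior $\pi_W$ of Lemma~\ref{lem:proj} $(K/2,\theta+\eta)$-good.
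\end{lemma}
\begin{proof}
Write a maximizer of Eq.~\eqref{eq:dual} for $S$ as $\Lambda p$, where $p$ is a distribution and $\Lambda\le K/\eta$. For small $c_0$, Lemma~\ref{lem:sparse} gives $p'$ with $h(p')\le h(p)+\eta/2$ for all $h$. Let $W$ be its support. Substituting $\Lambda p'$ into Eq.~\eqref{eq:dual} yields
\[
\phi(W)\ge\phi(S)-\Lambda\eta/2\ge\phi(S)-K/2.
\]
By Eq.~\eqref{eq:pyth}, $\KL(\pi_S\|\pi_W)\le K/2$. Finally, $\pi_S$ has deficit $\theta+\eta$ on $S$.
\end{proof}

The weights of $p'$ are used only in the analysis. The decoder needs just the set $W$.

\section{Compressing Votes over an Arbitrary VC Class}
We now construct the pool, combine it with the previous section, and prove the lower bounds.

\subsection{The Pool}
A finite set $W$ of requirements partitions $\cH$ into \emph{cells}, according to the labels given to the points of $W$. Let $\Pool(W)$ consist of the $\prec$-first member of each cell. It has at most $(|W|+1)^d$ elements, and $\Pool(W)\subseteq\Pool(W')$ whenever $W\subseteq W'$.

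The next lemma follows Cai et al.~\cite{Cai}. We include a proof because we need an arbitrary starting vote and error budget.

\begin{lemma}\label{lem:quarter}
For every vote $\mu$ and $0<\xi\le1$, there are a set $W\subseteq S$ of size $O(d^2\ln^2(ed/\xi)/\xi)$ and a vote $\mu'$ such that $\mu'$ gives mass at least $1/4$ to $\Pool(W)$, and $\mu'(z)\ge\mu(z)-\xi$ for all $z\in S$.
\end{lemma}
\begin{proof}
We work in the finite class $\cG=\Pool(S)$. It contains $\Pool(W)$ for every $W\subseteq S$, and $\mu$ can be moved to $\cG$ without changing its values on $S$. For a large constant $C$, put
\[
R=\lceil Cd\ln(ed/\xi)\rceil,\qquad \delta=\xi/R,\qquad B=\lceil4/\delta\rceil,
\]
so that $R/13>d\ln(BR+1)$. Starting from $W=\emptyset$, we update $(W,\mu)$ in rounds.

\emph{Moving mass to earlier hypotheses.} Let $\mathcal F$ be the polytope of distributions $a$ on $\cG$ that give each cell the same mass as $\mu$ and satisfy $a(z)\ge\mu(z)-\delta$ on $S$. We ignore cells of mass zero. Let $\chi(h,h')$ equal $1$, $0$ or $-1$ according as $h\succ h'$, $h=h'$ or $h\prec h'$. The form
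\[
M(a,b)=\sum_{\text{cells }V}\frac1{\mu(V)}\sum_{h,h'\in V}a(h)b(h')\chi(h,h')
\]
is bilinear and antisymmetric. By the minimax theorem, some $\nu\in\mathcal F$ has $M(a,\nu)\ge0=M(\nu,\nu)$ for all $a\in\mathcal F$.

For $h$ in a cell $V$, put $r(h)=\sum_{h'\in V}\nu(h'\mid V)\chi(h,h')\in[-1,1]$. Then $\nu$ minimizes $\E_a[r]$ over $\mathcal F$, with value $0$. Linear programming duality gives $\lambda\in\R_{\ge0}^S$ with two properties. First, $\nu(\lambda)=\mu(\lambda)-\delta|\lambda|$. Second, each $h$ in the support of $\nu$ minimizes $r(h)-h(\lambda)$ within its cell. The second property gives $-\nu(\lambda)\le\E_\mu[r]-\mu(\lambda)$, so the first gives $|\lambda|\le1/\delta$.

Write $\lambda=|\lambda|p$ for a distribution $p$. Let $h$ be in the support of $\nu$, and let $h'\prec h$ lie in the same cell $V$. Denote the order interval from $h'$ to $h$ by $[h',h]$. Then
\begin{equation}\label{eq:separate}
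\nu([h',h]\mid V)\le r(h)-r(h')\le h(\lambda)-h'(\lambda)\le\frac2\delta\Pr_p[h(x)\ne h'(x)].
\end{equation}
Call a cell \emph{heavy} if one of its members has conditional $\nu$-mass at least $1/2$. There are two cases.

\emph{Heavy cells have total mass at least $1/2$.} By Eq.~\eqref{eq:separate}, such a member disagrees with each predecessor in its cell on a set of $p$-mass at least $\delta/4$. Theorem~\ref{thm:lls}, with $\alpha=1/2$ and $\rho=\delta/8$, gives $O((d/\delta)\ln(8/\delta))$ requirements that hit all these sets. After adding them to $W$, all these members lie in $\Pool(W)$. Their total mass is at least $1/4$, and we stop with $\mu'=\nu$.

\emph{Heavy cells have total mass below $1/2$.} Let $V$ be a cell that is not heavy. Draw $h,h'$ independently from $\nu(\cdot\mid V)$, as the $\prec$-quantiles of two uniform numbers in $[0,1]$. With probability $1/4$, these numbers differ by at least $1/2$. In that event $h\ne h'$, and the closed interval between them has conditional mass at least $1/2$. By Eq.~\eqref{eq:separate}, $B$ independent draws from $p$ then separate $h$ from $h'$ with probability at least $1-1/e$.

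The entropy of a partition is at least the probability that two independent draws fall in different parts, since $-\ln u\ge1-u$. By the chain rule, adding the $B$ draws to $W$ therefore raises the entropy of the cell masses under $\nu$ by at least
\[
\tfrac12\cdot\tfrac14\cdot(1-1/e)>1/13
\]
in expectation. Fix draws that achieve this increase, add them to $W$, replace $\mu$ by $\nu$, and start the next round.

\emph{Termination.} Passing from $\mu$ to $\nu$ preserves the masses of the current cells. After $R$ rounds of the second kind, the entropy would thus exceed $R/13>d\ln(BR+1)$, contradicting the Sauer--Shelah lemma. So we stop within $R$ rounds. Each value $\mu(z)$ has dropped by at most $R\delta=\xi$, and $|W|=O(R^2/\xi)$.
\end{proof}

Cai et al.\ finish by conditioning on the pool. That could destroy a small margin, so we instead move the remaining mass in phases. Later phases carry less mass and can afford larger errors.

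\begin{lemma}\label{lem:pool}
Let $S$ be satisfiable and $L=\ln(ed/\eps)$. There is $W_0\subseteq S$ of size $O(d^2L^2/\eps)$ such that $\Pool(W_0)$ supports a vote of deficit $\eps/4$ on $S$.
\end{lemma}
\begin{proof}
Let $\mu_0$ have deficit $0$, and let $I$ be the least integer with $(3/4)^I\le\eps/16$. For $i=0,\dots,I-1$, apply Lemma~\ref{lem:quarter} to $\mu_i$ with $\xi_i=(\eps/80)(4/3)^{i/2}\le1$. Write the resulting vote as $\frac14a_i+\frac34\mu_{i+1}$, where $a_i$ is supported on the resulting pool. Let $W_0$ be the union of the retained sets. Their size bounds form a geometric series with sum $O(d^2L^2/\eps)$.

The vote
\[
\sum_{i<I}\tfrac14(3/4)^ia_i+(3/4)^I\mu_I
\]
has deficit $\sum_{i<I}(3/4)^i\xi_i\le\eps/8$. Replacing $\mu_I$ by $a_0$ adds at most $2(3/4)^I\le\eps/8$ to the deficit and gives a vote on $\Pool(W_0)$.
\end{proof}

\subsection{The Two Schemes}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
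Retain the set $W_0$ from Lemma~\ref{lem:pool} and let $\cP=\Pool(W_0)$. The uniform prior on $\cP$ is $(K_0,\eps/4)$-good, where $K_0=d\ln(|W_0|+3)=O(dL)$. We give one continuation for each term in the minimum.

\emph{The bound $d/\eps^2$.} Let $\ell_0=O(L)$ be the least power of two that is at least $\max\{\ell_*,K_0/d\}$. Apply Lemma~\ref{lem:local} for $\ell=\ell_0,\ell_0/2,\dots,\ell_*$. The deficit grows by at most $2\eps/\ell_*\le\eps/4$ in total, so the last prior is $(\ell_*d/2,\eps/2)$-good. Lemma~\ref{lem:finish} then finishes with a set $W$ of size $O(d/\eps^2)$.

Put $k_0=d/\eps^2+d^2L^2/\eps$. Summing over powers of two, and using $L^5=O(d/\eps)$, we get
\[
\sum_\ell\sqrt{m_\ell}=O\bigl(\sqrt d/\eps+\sqrt{dL^7}\bigr)=O(\sqrt{k_0}).
\]
In particular $\sum_\ell m_\ell=O(k_0)$, so we retain $k=O(k_0)$ requirements.

It remains to count bits. Marking $W_0$ and $W$ takes $2k$ bits, and the integers $\widetilde\Lambda$ take $O(L^2)$ bits. A multiset of $m_\ell$ retained elements takes
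\[
\Bigl\lceil\log_2\binom{k+m_\ell}{m_\ell}\Bigr\rceil
=O\bigl(m_\ell+m_\ell\ln(1+k/m_\ell)\bigr)=O\bigl(m_\ell+\sqrt{km_\ell}\bigr)
\]
bits. These also sum to $O(k_0)$.

\emph{The bound $d_\beta L^3$.} Put $J=\lceil\log_2(8K_0/\eps^2)\rceil=O(L)$ and $\eta=\eps/(4J)$. For a small enough constant $c$, the scale $\beta=c\eps/L^2$ meets the conditions of Lemma~\ref{lem:halve}. Apply that lemma $J$ times. The last prior is $(\eps^2/8,\eps/2)$-good. By Eq.~\eqref{eq:pinsker}, it has deficit $\eps$ itself, and the decoder returns it.

The $J$ sets have $O(d_\beta L^2)$ elements in total. The whole retained set has size polynomial in $d/\eps$, so listing the $J$ sets takes $O(L)$ bits per element. Marking $W_0$ takes one bit per retained requirement.
\end{proof}

\subsection{Optimality}
\begin{lemma}\label{lem:count}
We have $k(\cH,\gamma)\ge d_\gamma/7$. Every regression scheme as in Corollary~\ref{cor:reg} has size at least $d_{2\eps}/7$.
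\end{lemma}
\begin{proof}
Fix $D=d_\gamma\ge1$ points that are $\gamma$-shattered. Their $2^D$ labelings need distinct encodings, so the size $k$ is at least $1$. If $k\le D$, counting labeled subsets and bit strings gives
\[
2^D\le2^{k+1}\sum_{j\le k}\binom Dj\le(4eD/k)^k,
\]
which forces $D/k<7$.

For regression, restrict $\conv(\cH)$ to a $2\eps$-shattered set. This polytope has support function at least $2\eps\|v\|_1$ in each direction $v$. It therefore contains every vector with entries $\pm2\eps$. These label vectors need distinct encodings, and the same count applies.
\end{proof}

\begin{lemma}\label{lem:random}
For $\gamma\le1/4$ and $d\ge C\ln(1/\gamma)$, some class of VC-dimension at most $d$ has $d_\gamma=\Omega(d/\gamma^2)$.
\end{lemma}
\begin{proof}
Take $b=\lfloor d/8\rfloor$ blocks of $u=\lfloor1/(16\gamma^2)\rfloor$ points each, and put $D=bu$. Let $\cH$ consist of $2^{d-1}$ independent uniform sign vectors and their negations. Its VC-dimension is at most $d$.

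Fix $v\in\R^D$ with $\|v\|_1=1$, and let $h$ be a uniform sign vector. For a block $V$, the sum $\langle h,v_V\rangle$ is symmetric and has fourth moment at most $3\|v_V\|_2^4$. By the Paley--Zygmund inequality, with probability at least $1/16$ it is at least $\|v_V\|_2/2\ge2\gamma\|v_V\|_1$. The blocks are independent, so $\langle h,v\rangle\ge2\gamma$ with probability at least $16^{-b}\ge2^{-d/2}$.

The $\ell_1$ unit sphere has a $\gamma$-net of size at most $(3/\gamma)^D$, and $(3/\gamma)^D\exp(-2^{d/2-1})<1$ for large $C$. So for some choice of $\cH$, we have $\max_h\langle h,v\rangle\ge\gamma$ on the whole sphere. By the minimax theorem, all $D$ points are $\gamma$-shattered.
\end{proof}

Theorem~\ref{thm:worst} follows from Theorem~\ref{thm:main} and these two lemmas. For Theorem~\ref{thm:each}, we must still compare $d_\beta$ and $1/\gamma$ with $d_\gamma$.

\begin{lemma}\label{lem:scale}
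For $0<\beta\le\gamma\le1$, we have $d_\beta=O\bigl(d_\gamma\,(\gamma/\beta)^2\,d\ln(ed/\beta)\bigr)$. If $\cH$ is infinite, then $d_\gamma\ge\lfloor1/\gamma\rfloor$.
\end{lemma}
\begin{proof}
Fix $D$ points that are $\beta$-shattered. Suppose $v_1,\dots,v_b\in\R^D$ have disjoint supports, unit $\ell_1$-norm, and $|\langle h,v_j\rangle|\le a$ for all $h$ and $j$. Let $v$ be their average with independent random signs. Shattering gives $\max_h\langle h,v\rangle\ge\beta$. The subgaussian maximal inequality, over at most $(D+1)^d$ labelings, bounds the expectation of this maximum by $a\sqrt{2d\ln(D+1)/b}$. Hence
\[
b\le2(a/\beta)^2d\ln(D+1).
\]
Taking the $D$ unit vectors and $a=1$ shows that $\ln(D+1)=O(\ln(ed/\beta))$.

Next, form $b=\lfloor D/(d_\gamma+1)\rfloor$ disjoint blocks of $d_\gamma+1$ points. No block is $\gamma$-shattered. By the minimax theorem and closure under negation, each supports a vector $v_j$ as above with $a=\gamma$. This proves the first claim.

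Now let $\cH$ be infinite. Choose a point $x_1$ on which its members disagree, and a label $y_1$ that infinitely many of them give to $x_1$. Pick $h_1$ with the other label, and repeat inside the infinite part. This gives sequences with $y_ih_i(x_i)=-1$, and with $y_ih_j(x_i)=1$ for $j>i$. By Ramsey's theorem, we may pass to a subsequence on which $y_ih_j(x_i)$ has the same value for all $j<i$.

Let $m=\lfloor1/\gamma\rfloor$ and restrict to $x_1,\dots,x_m$. If the common value is $1$, then $(h_{m+1}-h_i)/2$ is the $i$th unit vector up to sign. If it is $-1$, then $(h_{i+1}-h_i)/2$ is. In both cases, $\conv(\cH)$ contains all signed unit vectors. Averaging them realizes every labeling with margin $1/m\ge\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:each} and Corollary~\ref{cor:reg}]
The explicit size bounds are cases of Theorem~\ref{thm:main}, and the lower bounds are Lemma~\ref{lem:count}. If $\cH$ is infinite, Lemma~\ref{lem:scale} gives
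\[
d_\beta L^3+d^2L^2/\gamma=O\bigl(d_\gamma(dL^8+d^2L^2)\bigr).
\]
For regression, apply the same lemma with $\gamma=2\eps$. If $\cH$ is finite, the domain splits into at most $2^{|\cH|}$ groups of points that $\cH$ cannot distinguish. It then suffices to retain one example from each group that meets the sample.
\end{proof}

\section{Conclusion}
For every fixed base class, weakly learnable data can be compressed to essentially its $\gamma$-VC dimension, and the decoder can be a single voting classifier. When the advantage is small, the worst-case size is $\Theta(d/\gamma^2)$, matching the sample complexity of boosting.

The main open problem is the cost of the pool. Replacing $d^2L^2/\gamma$ by $O(d/\gamma^2)$ for all $\gamma$ would prove the sample compression conjecture. It is also open whether the logarithms in Theorem~\ref{thm:each} can be removed, and whether a decoder with only black-box access to a weak learner can reach our bounds.

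Finally, a stable scheme of size $O(d/\gamma^2)$ would explain the optimal error of boosting through compression alone. Known lower bounds for deterministic stable schemes~\cite{HSstable} rule this out for $\gamma=1$. They do not seem to apply to the small values of $\gamma$ for which Theorem~\ref{thm:worst} is tight.

\end{document}
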